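\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newcommand{\re}{\mathbb{R}}
\newcommand{\sh}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\mix}{\curvearrowleft}
\newcommand{\fb}{\mathbin{\check{@}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}

\begin{document}

\title[A Chain Rule Approach to Multiplicative Feedback]{A Chain Rule Approach to Multiplicative Dynamic Feedback of Chen--Fliess Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ebrahimi-Fard and Venkatesh found the generating series of a multi-input, multi-output Chen--Fliess plant in multiplicative output feedback with a purely improper series. They also showed that closing such a loop is an action of the shuffle group on the plant. A short self-contained proof of both statements is given, in the same formal setting, where convergence is not addressed. It rests on one lemma: a linear map between shuffle algebras that preserves constant terms and obeys a chain rule is multiplicative and is determined by that rule. No metric, contraction estimate or fixed point theorem is needed, and the group action is obtained without computing any inverse.

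\medskip
\noindent\textbf{Key words}: Chen--Fliess series; multiplicative feedback; shuffle algebra; derivations.

\noindent\textbf{MSC2020}: 93C10 (primary), 93B25, 93B52 (secondary).
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article concerns the loop
\begin{equation}\label{eq:loop}
  y=F_c[u],\qquad u=v\,F_d[y],
\end{equation}
in which the plant $F_c$ and the feedback system $F_d$ are Chen--Fliess series \cite{Fliess}, and the external input $v$ is multiplied componentwise by the signal that is fed back. Additive loops were treated by Gray and Li \cite{GL}, and single-input, single-output (SISO) affine loops by Gray and Ebrahimi-Fard \cite{GE17}. For the multi-input, multi-output (MIMO) loop \eqref{eq:loop}, the main result of Ebrahimi-Fard and Venkatesh \cite[Thms.~3.1--3.3]{EV} (see also \cite{V22}) is the following. If every component of $d$ has a nonzero constant term, then the closed-loop generating series is
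\[
  c\fb d=c\mix\bigl(d^{\sh-1}\circ c\bigr)^{\star-1},
\]
and $\fb$ is a right action of the shuffle group of such series $d$. The products in this formula are recalled in Section~\ref{ssec:products}.

The proof in \cite{EV} draws on seven results from \cite{GL,GE17}: two distributive laws, three associativity laws and two ultrametric contraction estimates. It applies the contraction mapping theorem twice, once for the $\star$-inverse and once for the loop. The formula and the action are then verified by calculations with nested inverses. The later treatment of the SISO affine loop in \cite{V24} obtains its group action by the same kind of calculation, and \cite{Gilliers} interprets the underlying identities through matching $\mathcal O$-operators.

The proof given here starts from the definitions and quotes none of these results. It is shorter for three reasons.
\begin{enumerate}[(i)]
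\item Both composition products obey a chain rule for the left shifts. One lemma on such maps (Lemma~\ref{lem:chain}) gives the two distributive laws at once and reduces the associativity laws to a line or two each.

\item The $\star$-inverse and the loop are governed by the same equation, $g=h\mix g$. The same lemma solves it explicitly (Lemma~\ref{lem:solve}), so the metric and everything built on it disappear.

\item The action is read off from the closed-loop equation, rather than from the formula for its solution. It takes one displayed line and involves no inverse.
\end{enumerate}
The explicit solution and the law $(c\fb d)\fb d'=c\fb(d\sh d')$ hold for arbitrary feedback series. Nonzero constant terms are needed only to form inverses. As in \cite{EV}, the results are formal and convergence is not addressed. The Hopf-algebraic and pre-Lie results of \cite{EV} are neither used nor reproved.

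The tools have a history. Proving identities of series through their left shifts is Rutten's coinductive method \cite{Rutten}. Lemma~\ref{lem:chain} is a variant of the universal property of the half-shuffle algebra \cite{Loday} and of the homomorphism property of shuffle automata \cite{Clemente}. Coefficients given by iterated Lie derivatives go back to Fliess \cite{Fliess}. Gray and Ebrahimi-Fard \cite{GE21} used them, on products of formal Lie groups, for additive and multiplicative networks of convergent SISO series, and the operator $S_h$ below adapts that idea. What is contributed here is the short route from these tools to the theorem of \cite{EV}.

Section~\ref{sec:cascades} proves three lemmas and constructs the feedback group. Theorems~\ref{thm:formula} and~\ref{thm:action} complete the proof. The remaining material is supplementary: Proposition~\ref{prop:signals} returns to the signals in \eqref{eq:loop}, Section~\ref{sec:class} recovers the SISO invariance of class and relative degree, and Section~\ref{sec:comp} gives examples.

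\subsection{Preliminaries: The Shuffle Algebra}

Let $X=\{x_0,\dots,x_m\}$ and $X'=\{x'_0,\dots,x'_q\}$, and put $R=\re\langle\langle X\rangle\rangle$ and $R'=\re\langle\langle X'\rangle\rangle$. The coefficient of a word $\eta$ in a series $a$ is $a(\eta)$, the empty word is $1$, and $\eps(a)=a(1)$. Only the following elementary facts and conventions are used; see \cite{Reutenauer} for background.

\begin{enumerate}
\item The shuffle product $\sh$ makes $R$ a commutative algebra with unit $1$, and $\eps$ is an algebra morphism. The words \emph{ideal}, \emph{derivation} and \emph{morphism} always refer to $\sh$, and morphisms are unital.

\item The left shifts $\partial_i$, defined by $(\partial_ia)(\eta)=a(x_i\eta)$, are derivations, and
\begin{equation}\label{eq:coeff}
  a(x_{i_1}\cdots x_{i_k})=\eps(\partial_{i_k}\cdots\partial_{i_1}a).
\end{equation}
The left shifts of $R'$ are also written $\partial_j$.

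\item A series $a$ is \emph{proper} if $\eps(a)=0$. Otherwise it has the shuffle inverse $a^{\sh-1}=\eps(a)^{-1}\sum_{k\ge0}(1-a/\eps(a))^{\sh k}$.

\item Shuffle products and maps defined on series are applied to vectors componentwise, and $\one=(1,\dots,1)$. A vector is \emph{purely improper} if none of its components is proper.

\item Every vector $g=(g_1,\dots,g_n)$ is assigned the extra component $g_0:=1$.
\end{enumerate}

\section{Chen--Fliess Series and Their Cascades}\label{sec:cascades}

\subsection{The Composition Products}\label{ssec:products}

The Chen--Fliess series of $a\in R$ is $F_a[u]=\sum_\eta a(\eta)F_\eta[u]$, where $F_1[u]=1$ and $F_{x_i\eta}[u](t)=\int_0^tu_iF_\eta[u]\,d\tau$.

Let $g\in R^m$ and $c\in R^q$. The multiplicative mixed composition product \cite{GE17,EV} and the composition product \cite{Ferfera} are defined on words by $1\mix g=1$, $1\circ c=1$ and
\[
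  (x_i\eta)\mix g=x_i\bigl(g_i\sh(\eta\mix g)\bigr),\qquad
  (x'_j\eta)\circ c=x_0\bigl(c_j\sh(\eta\circ c)\bigr).
\]
The image of a word involves no shorter word. Hence the sums $a\mix g=\sum_\eta a(\eta)\,\eta\mix g$ and $b\circ c=\sum_\eta b(\eta)\,\eta\circ c$ are finite in each coefficient, for all $a\in R$ and $b\in R'$. These products encode the cascades
\begin{equation}\label{eq:cascades}
  F_{a\mix g}[u]=F_a\bigl[u\,F_g[u]\bigr],\qquad F_{b\circ c}[u]=F_b\bigl[F_c[u]\bigr].
\end{equation}
Write $T_ga:=a\mix g$. The multiplicative composition product of $f,g\in R^m$ is
\[
  f\star g:=g\sh T_gf .
\]

The linear maps $T_g$ and $b\mapsto b\circ c$ preserve constant terms. Grouping the words in the two sums by their first letter gives
\begin{gather}
  \partial_i(T_ga)=g_i\sh T_g(\partial_ia)\qquad(0\le i\le m),\label{eq:T}\\
  \partial_0(b\circ c)=\sum_{j=0}^qc_j\sh\bigl((\partial_jb)\circ c\bigr),\qquad
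  \partial_i(b\circ c)=0\quad(1\le i\le m).\label{eq:C}
\end{gather}
The proof of the main theorems uses nothing else about the two products.

\subsection{Maps Obeying a Chain Rule}

\begin{lemma}\label{lem:chain}
Let $A$ and $B$ be shuffle algebras of series over finite alphabets. Fix finitely many derivations $\delta_j$ of $B$ and elements $J_{ij}\in A$, where $i$ indexes the letters of $A$. There is at most one linear map $\Phi:B\to A$ such that
\begin{equation}\label{eq:chain}
  \eps(\Phi a)=\eps(a),\qquad \partial_i(\Phi a)=\sum_jJ_{ij}\sh\Phi(\delta_ja)
\end{equation}
for all $a\in B$ and all $i$. Such a map is an algebra morphism.
\end{lemma}

\begin{proof}
Suppose that $N\subseteq A$ is a set of proper series, and that every $\partial_i$ maps $N$ into the ideal generated by $N$. This ideal consists of proper series and, by the Leibniz rule, is stable under every $\partial_i$. By \eqref{eq:coeff} it is zero, so every element of $N$ vanishes.

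If $\Phi$ and $\Psi$ both satisfy \eqref{eq:chain}, the differences $\Phi a-\Psi a$ form such a set $N$, so $\Phi=\Psi$. The series $E(a,b)=\Phi(a\sh b)-\Phi a\sh\Phi b$ also form such a set, since they are proper and
\[
  \partial_iE(a,b)=\sum_jJ_{ij}\sh\bigl(E(\delta_ja,b)+E(a,\delta_jb)\bigr).
\]
So $\Phi$ is multiplicative. Finally, $\delta_j1=0$ gives $\partial_i(\Phi1)=0$ for all $i$, whence $\Phi1=1$.
\end{proof}

When the $\delta_j$ are the left shifts of $B$, call $J$ the \emph{Jacobian} of $\Phi$. By \eqref{eq:T}, the Jacobian of $T_g$ is $\operatorname{diag}(g_0,\dots,g_m)$. By \eqref{eq:C}, the Jacobian of $b\mapsto b\circ c$ has top row $(c_0,\dots,c_q)$ and zeros elsewhere. Therefore \emph{both maps are algebra morphisms}.

\begin{lemma}\label{lem:compose}
For $f,g\in R^m$, $c\in R^q$ and $b\in R'$,
\[
  T_{\one}=\mathrm{id},\qquad T_gT_f=T_{f\star g},\qquad T_g(b\circ c)=b\circ T_gc .
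\]
\end{lemma}

\begin{proof}
If $\Phi$ takes values in $R$ and has Jacobian $J$, then \eqref{eq:T} and the multiplicativity of $T_g$ give
\[
  \partial_i(T_g\Phi a)=g_i\sh T_g(\partial_i\Phi a)=\sum_j\bigl(g_i\sh T_gJ_{ij}\bigr)\sh T_g\Phi(\partial_ja).
\]
For $\Phi=T_f$, the new Jacobian is diagonal with entries $g_i\sh T_gf_i=(f\star g)_i$. For $\Phi b=b\circ c$, it has top row $(T_gc_j)_j$ and zeros elsewhere. Both $T_{\one}$ and $\mathrm{id}$ have the identity matrix as Jacobian. In each case Lemma~\ref{lem:chain} identifies the two maps.
\end{proof}

\subsection{The Feedback Group}

For $h\in R^m$, define derivations $L_0,\dots,L_m$ of $R$ by $L_ia=h_i\sh\partial_ia$. Define a linear map $S_h:R\to R$ by substituting them for the left shifts in \eqref{eq:coeff}:
\begin{equation}\label{eq:S}
  (S_ha)(x_{i_1}\cdots x_{i_k}):=\eps(L_{i_k}\cdots L_{i_1}a),\qquad k\ge0 .
\end{equation}
To see why this is natural, think of the $\partial_i$ as the vector fields of a plant. Multiplicative feedback rescales each controlled vector field by a gain $h_i$.

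\begin{lemma}\label{lem:solve}
For every $h\in R^m$, the equation $g=T_gh$ has exactly one solution $g\in R^m$. It is $g=S_hh$, and it satisfies $T_g=S_h$.
\end{lemma}

\begin{proof}
By definition, $\eps S_h=\eps$ and $\partial_iS_h=S_hL_i$. These are the conditions \eqref{eq:chain} with $\delta_j=L_j$ and $J$ the identity matrix. So they characterize $S_h$, and $S_h$ is a morphism. Hence
\[
  \partial_i(S_ha)=S_h(h_i\sh\partial_ia)=S_hh_i\sh S_h(\partial_ia).
\]
Thus $S_h$ has the same Jacobian as $T_g$ for $g=S_hh$. It follows that $S_h=T_g$ and $g=T_gh$.

Conversely, if $g=T_gh$, then $\partial_i(T_ga)=T_gh_i\sh T_g(\partial_ia)=T_g(L_ia)$. The characterization of $S_h$ gives $T_g=S_h$, and so $g=S_hh$.
\end{proof}

\begin{theorem}\label{thm:group}
The purely improper elements of $R^m$ form a group under $\star$ with identity $\one$. For purely improper $h$, the solution of $g=T_gh$ is $(h^{\sh-1})^{\star-1}$.
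\end{theorem}

\begin{proof}
The set is closed under $\star$ because $T_g$ preserves constant terms. Lemma~\ref{lem:compose} and $T_g\one=\one$ show that $\one$ is a two-sided identity, and that
\[
  (f\star g)\star k=k\sh T_kg\sh T_kT_gf=(g\star k)\sh T_{g\star k}f=f\star(g\star k).
\]
If $h$ is purely improper and $g=T_gh$, then $g$ is purely improper and
\[
  h^{\sh-1}\star g=T_gh\sh T_g(h^{\sh-1})=\one .
\]
By Lemma~\ref{lem:solve}, every element therefore has a right inverse. A monoid with this property is a group.
\end{proof}

\section{The Closed Loop Under Multiplicative Output Feedback}\label{sec:loop}

Let $c\in R^q$ and $d\in(R')^m$. Substituting $y=F_e[v]$ in \eqref{eq:loop} and using \eqref{eq:cascades} leads to the equation that characterizes the closed-loop generating series in \cite{EV}:
\begin{equation}\label{eq:fix}
  e=c\mix(d\circ e).
\end{equation}

\begin{theorem}\label{thm:formula}
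For all $c\in R^q$ and $d\in(R')^m$, equation \eqref{eq:fix} has exactly one solution in $R^q$, namely $c\fb d:=S_{d\circ c}\,c$. If $d$ is purely improper, then
\[
  c\fb d=c\mix\bigl(d^{\sh-1}\circ c\bigr)^{\star-1}.
\]
\end{theorem}

\begin{proof}
Put $h=d\circ c$. Equation \eqref{eq:fix} says that $e=T_gc$ for some $g\in R^m$ with $g=d\circ T_gc$. By Lemma~\ref{lem:compose}, the last condition reads $g=T_gh$. By Lemma~\ref{lem:solve}, exactly one $g$ satisfies it, and $e=T_gc=S_hc$.

If $d$ is purely improper, then so is $h$, and $h^{\sh-1}=d^{\sh-1}\circ c$ because $b\mapsto b\circ c$ is a morphism. Theorem~\ref{thm:group} gives $g=(d^{\sh-1}\circ c)^{\star-1}$.
\end{proof}

\begin{theorem}\label{thm:action}
For all $c\in R^q$ and $d,d'\in(R')^m$,
\[
  c\fb\one=c,\qquad (c\fb d)\fb d'=c\fb(d\sh d').
\]
In particular, $\fb$ is a right action on $R^q$ of the shuffle group of purely improper elements of $(R')^m$.
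\end{theorem}

\begin{proof}
Since $\one\circ c=\one$, the series $c$ solves \eqref{eq:fix} for $d=\one$.

Let $e=c\fb d$ and $e'=e\fb d'$. Thus $e=T_gc$ and $e'=T_{g'}e$, where $g=d\circ e$ and $g'=d'\circ e'$. Lemma~\ref{lem:compose} gives $e'=T_{g\star g'}c$ and
\[
  g\star g'=g'\sh T_{g'}(d\circ e)=(d'\circ e')\sh(d\circ e')=(d\sh d')\circ e' .
\]
So $e'$ solves \eqref{eq:fix} for the feedback series $d\sh d'$, and that solution is unique.
\end{proof}

This completes the proof of \cite[Thms.~3.1--3.3]{EV}.

The passage from \eqref{eq:loop} to \eqref{eq:fix} presupposed that the loop has a Chen--Fliess representation. Lemma~\ref{lem:chain} also justifies this step, and \eqref{eq:cascades}, for formal signals in the spirit of \cite{GW}. For $u\in\re[[t]]^m$, the series $F_a[u]\in\re[[t]]$ is defined for every $a\in R$, because $t^{|\eta|}$ divides $F_\eta[u]$.

\begin{proposition}\label{prop:signals}
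Let $c\in R^q$, $d\in(R')^m$ and $v\in\re[[t]]^m$. The loop \eqref{eq:loop} has exactly one solution $(u,y)\in\re[[t]]^m\times\re[[t]]^q$, and $y=F_{c\fb d}[v]$.
\end{proposition}

\begin{proof}
Identify $\re[[t]]$ with the shuffle algebra on one letter by $x_0^k=t^k/k!$, so that the left shift is $d/dt$. The map $a\mapsto F_a[u]$ has the one-row Jacobian $(u_i)_i$, so it is a morphism. By \eqref{eq:T} and \eqref{eq:C}, the maps $a\mapsto F_{a\mix g}[u]$ and $b\mapsto F_{b\circ c}[u]$ then have Jacobians $(u_iF_{g_i}[u])_i$ and $(F_{c_j}[u])_j$. Lemma~\ref{lem:chain} yields \eqref{eq:cascades}.

With $e=c\fb d$, equations \eqref{eq:cascades} and \eqref{eq:fix} show that $u=vF_{d\circ e}[v]$ and $y=F_e[v]$ solve \eqref{eq:loop}. Any solution satisfies $u=vF_{d\circ c}[u]$. The coefficient of $t^n$ on the right depends on $u$ only through its coefficients of order less than $n$. This determines $u$, and hence $y$.
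\end{proof}

\section{Class and Relative Degree of the Closed Loop}\label{sec:class}

In this section $m=q=1$. In terms of left shifts, the definitions of \cite{GV} read as follows. A series $c$ has \emph{class} $r$ if $r-1$ is the least $k$ with $\partial_1\partial_0^kc\ne0$, and class $\infty$ if there is no such $k$. It has \emph{relative degree} $r$ if it has finite class $r$ and $\eps(\partial_1\partial_0^{r-1}c)\ne0$. The invariance results of \cite[Sec.~4]{EV} follow from one identity.

\begin{theorem}
Let $c\in R$, and let $d\in R'$ satisfy $\eps(d)\neq0$. Then $c\fb d$ has the same class as $c$. It has relative degree $r$ if and only if $c$ does.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:formula}, $c\fb d=T_gc$ with $\eps(g)\ne0$. By \eqref{eq:T},
\[
  \partial_1\partial_0^k(c\fb d)=g\sh T_g(\partial_1\partial_0^kc).
\]
Here $g$ is shuffle invertible, and $T_g$ preserves constant terms and has the inverse $T_{g^{\star-1}}$. So the left side is zero, respectively proper, exactly when $\partial_1\partial_0^kc$ is.
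\end{proof}

\section{Computing the Coefficients}\label{sec:comp}

Formula \eqref{eq:S} gives the coefficients of $c\fb d=S_hc$, where $h=d\circ c$. For purely improper $f$ it also gives those of $f^{\star-1}=S_hh$, where $h=f^{\sh-1}$. Two SISO examples from \cite{EV} serve as checks.

\begin{example}
Let $f=1-x_1$ and $h=f^{\sh-1}$. Then $L_0h^{\sh n}=0$ and $L_1h^{\sh n}=n\,h^{\sh(n+2)}$. Since $\eps(h)=1$,
\[
  f^{\star-1}=\sum_{k\ge0}(2k-1)!!\,x_1^k=1+x_1+3x_1^2+15x_1^3+105x_1^4+\cdots .
\]
This agrees with the terms computed from the antipode in \cite[Sec.~5]{EV}.
\end{example}

\begin{example}
Let $c=x_1$ and $d=\sum_{k\ge0}k!\,(x'_1)^k=(1-x'_1)^{\sh-1}$. Then $h=d\circ c=(1-x_0x_1)^{\sh-1}$, and
\[
  L_0c=0,\qquad L_1c=h,\qquad L_0h=h^{\sh2}\sh x_1,\qquad L_1h=0 .
\]
The Leibniz rule gives $L_1L_0h=h^{\sh3}$, $(L_1L_0)^2h=3h^{\sh5}$ and $L_1^2L_0^2h=4h^{\sh5}$. Therefore
\[
  c\fb d=x_1+x_1x_0x_1+3x_1x_0x_1x_0x_1+4x_1x_0^2x_1^2+\cdots,
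\]
as in \cite[Ex.~4.3]{EV}.
\end{example}

\end{document}
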